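\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,enumitem,algorithm,hyperref}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\DRu}{\mathrm{DR}_{\mathrm{u}}}
\newcommand{\PoU}{\mathrm{PoU}}

\title{The Price of Uniformity in Connected Subgraph Defense Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the security game of Akrida, Deligkas, Melissourgos and Spirakis, in which a \emph{defender} scans a random connected set of $\lambda$ vertices of a connected $n$-vertex graph and \emph{attackers} try to pick vertices outside it. Their approximation algorithm plays uniformly over a family of distinct subgraphs and comes within a factor $2+\frac{\lambda-3}{n}$ of the equilibrium defense ratio. We determine how far strategies of this form can lower that factor. For $n>4\lambda$, the worst-case loss of the best uniform strategy, which we call the \emph{Price of Uniformity}, is
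\[
2-\frac{2}{\sqrt{\lambda}}\pm O\!\left(\frac1\lambda+\frac\lambda n\right).
\]
The lower bound is unconditional and holds on trees. The upper bound is attained in polynomial time. The same estimate holds for the integrality gap of covering a connected graph by connected subgraphs with $\lambda$ vertices. On general graphs we also show that the best uniform strategy is NP-hard to approximate within any constant below $3/2$. Finally, deciding whether a graph is defense-optimal is NP-complete even for $\lambda=n/2$, which proves a conjecture of Akrida et al.
\end{abstract}

\section{Introduction}

Security software can rarely inspect a whole network at once, so it has to choose at random where to look. The simplest schedule of this kind fixes a list of regions and picks each of them with the same probability. In this work we ask how much protection that simplicity costs.

\paragraph{The defense game.}
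We use the \emph{Connected-Subgraph Defense (CSD) game} of Akrida et al.~\cite{ADMS}. Each attacker picks a vertex of a graph with $n$ vertices. The defender picks a connected set of $\lambda$ vertices and catches the attackers inside it. All players may randomize. The quality of the defense is measured by the \emph{defense ratio}, the number of attackers divided by the expected number caught. In equilibrium this ratio is at least $n/\lambda$, and the graphs that attain the bound are called \emph{defense-optimal}.

Akrida et al.\ approximate the equilibrium ratio within a factor $2+\frac{\lambda-3}{n}$. They cover the graph by few connected subgraphs and play \emph{uniformly} over the cover. They also give a graph on seven vertices where no uniform strategy is exactly optimal. This leaves room for anything between a vanishing loss and a loss of $2$.

\subsection{Our results}

The Price of Uniformity $\PoU(n,\lambda)$ is the largest ratio, over connected graphs with $n$ vertices, between the defense ratio guaranteed by the best uniform strategy and the equilibrium defense ratio. Our main result (Corollary~\ref{cor:main}) is that, for $n>4\lambda$,
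\[
2-\frac{2}{\sqrt\lambda}-O\!\left(\frac1\lambda+\frac\lambda n\right)\;\le\;\PoU(n,\lambda)\;\le\;2-\frac{2}{\sqrt\lambda}+O\!\left(\frac1\lambda\right).
\]
So for $\lambda\in\omega(1)\cap o(n)$, no algorithm that outputs a uniform strategy can replace the factor $2$ of~\cite{ADMS} by a smaller constant, whatever its running time. For $\lambda\in\omega(1)\cap o(n^{2/3})$ the possible improvement is exactly $(2+o(1))/\sqrt\lambda$.

The lower bound (Theorem~\ref{thm:lower}) is an explicit tree. For $\lambda\in\omega(1)\cap o(n)$, the same tree forces a loss of $1+1/\beta-o(1)$ on every strategy whose positive probabilities are within a factor $\beta$ of each other. The bound does not restrict arbitrary mixed strategies.

The upper bound (Theorem~\ref{thm:upper}) is a polynomial-time algorithm, and it takes most of the work. We show that wherever the algorithm cannot save subgraphs, the graph consists of long pendant legs, like the tree of the lower bound. From these legs we build an attack that certifies the quality of the cover. The constant hidden in $O(1/\lambda)$ is large, and we have not optimized it.

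We also prove two computational lower bounds for general graphs, with $\lambda$ part of the input. Deciding defense-optimality is NP-complete even when $\lambda=n/2$ (Theorem~\ref{thm:conj}), which settles Conjecture~1 of~\cite{ADMS}. Approximating the defense ratio of the best uniform strategy within $3/2-\varepsilon$ is NP-hard (Theorem~\ref{thm:apx}). We do not know whether $3/2$ is tight for this last problem.

\subsection{Related work}

The closest work is~\cite{ADMS}, whose statements we cite by their numbers in the arXiv version. It extends the case $\lambda=2$, for which Mavronicolas et al.\ studied equilibria with a uniform defender~\cite{MMPPS} and related equilibria to fractional matchings~\cite{MPPPS}. As in those papers, a uniform strategy gives equal probabilities to \emph{distinct} pure strategies. Uniform distributions on large enough multisets are nearly optimal in every zero-sum game with bounded payoffs~\cite{LY}.

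The equilibrium defense ratio is a fractional covering number, so our bounds also concern an integrality gap. For arbitrary sets of size $\lambda$ the gap is at most $1+\ln\lambda$~\cite{Lovasz}. It equals $4/3$ for $\lambda=2$, and Berger and Holzman~\cite{BH} give a sharp bound for $\lambda=3$. For connected sets, the cycle on $\lambda+1$ vertices has gap $2-\frac{2}{\lambda+1}$. That example only reflects rounding up to $2$, and uniform play is optimal on it.

Covering a graph by few connected subgraphs is the unit-length case of \emph{bounded tree cover}. For general lengths, Arkin et al.~\cite{AHL} gave a $3$-approximation and Khani and Salavatipour~\cite{KS} a $2.5$-approximation. The peeling argument in Lemma~\ref{lem:peel} is standard in that area; see for example~\cite{AB,EGKRS}. The ordering in Lemma~\ref{lem:split} is built from $st$-numberings~\cite{LEC,ET}, and is an undirected form of the low-high orders of Georgiadis and Tarjan~\cite{GT}.

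Dyer and Frieze~\cite{DF} proved that splitting a graph into two connected halves is NP-complete. Hence it is hard to tell whether two or three subgraphs are needed for a cover. Our reductions have to handle fractional covers and covers with many subgraphs. Their variable gadget resembles the one that van~'t~Hof et al.~\cite{HPW} use for disjoint connected subgraphs.

\section{Preliminaries}

\paragraph{The game.}
Throughout, $G=(V,E)$ is a connected graph with $n\ge\lambda\ge2$ vertices, and $d(u,v)$ is the distance in $G$. A vertex set is \emph{connected} if it induces a connected subgraph. A \emph{$\lambda$-subgraph} is a connected set of exactly $\lambda$ vertices. Every smaller connected set extends to a $\lambda$-subgraph, and we make such extensions without comment.

A \emph{defense strategy} $q$ is a probability distribution on the $\lambda$-subgraphs. It covers vertex $v$ with probability $p_v=\sum_{S\ni v}q_S$. Against best-responding attackers it has defense ratio $\DR(G,q)=1/\min_v p_v$. By~\cite[Lemma~1]{ADMS}, the defense ratio of every Nash equilibrium equals
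\[
\DR(G):=\min_q\DR(G,q),
\]
regardless of the number of attackers. The graph is \emph{defense-optimal} if $\DR(G)=n/\lambda$.

\begin{definition}[Price of Uniformity]
A strategy is \emph{$\beta$-balanced} if its positive probabilities are within a factor $\beta\ge1$ of each other, and \emph{uniform} if it is $1$-balanced. Let $\DRu(G)$ be the minimum of $\DR(G,q)$ over uniform $q$. Then $\PoU(n,\lambda)$ is the maximum of $\DRu(G)/\DR(G)$ over connected graphs with $n$ vertices.
\end{definition}

\paragraph{Covers and attacks.}
A \emph{cover} of $A\subseteq V$ is a family of $\lambda$-subgraphs whose union contains $A$. We write $\tau(G)$ for the least size of a cover of $V$. A \emph{fractional cover} gives nonnegative weights to the $\lambda$-subgraphs so that those containing any given vertex have total weight at least $1$. A \emph{tail} is a pendant path with at least $\lambda$ vertices. For $y\in\mathbb R^V$ we write $y(S)=\sum_{v\in S}y_v$.

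\begin{observation}\label{obs}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item $\DR(G)$ is the least total weight of a fractional cover, and $\DR(G)\le\DRu(G)\le\tau(G)$.
\item If $y\ge0$ and $y(S)\le\Lambda$ for every $\lambda$-subgraph $S$, then $y(V)\le\Lambda\cdot\DR(G)$. In particular, $\DR(G)\ge n/\lambda$.
\item The end of a tail lies in exactly one $\lambda$-subgraph. If $G$ has a tail, then $\DRu(G)=\tau(G)$.
\end{enumerate}
\end{observation}

\begin{proof}
For (a), normalize the weights of a fractional or integral cover to sum to $1$; conversely, divide a strategy by $\min_v p_v$. For (b), note that $y(V)\min_vp_v\le\sum_vy_vp_v=\sum_Sq_Sy(S)\le\Lambda$. For (c), the only $\lambda$-subgraph containing the end consists of the last $\lambda$ vertices of the tail. So a uniform strategy with finite defense ratio is supported on a cover, and its ratio equals the size of that cover.
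\end{proof}

All constants hidden in $O(\cdot)$ are absolute.

\section{Hardness of Optimal Defense}

Both hardness results come from one gadget.\footnote{Theorem~5 of~\cite{ADMS} states that finding a best-defense strategy is NP-hard on trees. We do not use it, since that problem is solvable in polynomial time. A maximum-weight $\lambda$-subgraph of a tree can be found by dynamic programming. This is the separation problem for the dual of the fractional cover program, so the ellipsoid method applies~\cite{GLS}. The reduction in~\cite{ADMS} yields only a fractional partition of the given integers.}
Let $\varphi$ be a CNF formula with nonempty clauses and variables $x_1,\dots,x_\nu$. We assume that it contains the clause $x_i\vee\bar x_i$ for every $i$, which does not affect satisfiability.

We first build a graph $F$. Take vertices $s_0,\dots,s_\nu$, and for each $i$ take two \emph{literal vertices} $x_i,\bar x_i$, both adjacent to $s_{i-1}$ and $s_i$. Add a vertex $\rho$ and one vertex for each clause. Join $\rho$ to every literal, and every clause to each of its literals, by internally disjoint paths with $2\nu+1$ edges, called \emph{wires}. Let $Y$ consist of $\rho$, the clause vertices and the inner vertices of the wires. Then $F$ has $|F|=|Y|+3\nu+1$ vertices.

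Let $\lambda\ge10|F|$ be odd. Attach to $\rho$ a pendant path $P$ with $\lambda-|Y|-\nu$ vertices and end $u$. Attach to $s_0$ and $s_\nu$ pendant paths with $\frac{\lambda-1}2-\nu$ vertices each, with ends $v$ and $w$. The resulting graph $G_\varphi$ has exactly $2\lambda$ vertices.

\begin{lemma}\label{lem:gadget}
The graph $G_\varphi$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\varphi$ is satisfiable, then $V(G_\varphi)$ is the disjoint union of two $\lambda$-subgraphs.
\item No $\lambda$-subgraph contains $u$ together with $v$ or $w$.
\item A $\lambda$-subgraph that contains $v$ and $w$ is disjoint from $Y$.
\item If a $\lambda$-subgraph contains $Y\cup\{u\}$, then $\varphi$ is satisfiable.
\end{enumerate}
Properties (b)--(d) remain true if another graph is attached to $G_\varphi$ at a single vertex of $P$.
\end{lemma}

\begin{proof}
(a) Fix a satisfying assignment. The set formed by $Y$, $P$ and the true literals has $\lambda$ vertices. It is connected, because every clause reaches $\rho$ through a true literal. Its complement is the $v$--$w$ path through the false literals.

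(b) Such a subgraph would contain $P$, which has at least $0.9\lambda$ vertices, and another pendant path with at least $0.4\lambda$ vertices.

(c) An $s_0$--$s_\nu$ path that meets $Y$ traverses a whole wire, so it has more than $2\nu$ edges. Hence $d(v,w)=\lambda-1$, and all shortest $v$--$w$ paths avoid $Y$. A $\lambda$-subgraph containing $v$ and $w$ is such a path.

(d) The subgraph contains $Y$ and $P$, and thus exactly $\nu$ other vertices. It connects every clause to $\rho$, so it contains a literal of every clause. By the clauses $x_i\vee\bar x_i$ it contains a literal of each variable, and hence exactly one. These literals form a satisfying assignment.

Attaching a graph at one vertex creates no new path between vertices of $G_\varphi$, so the proofs of (b)--(d) are unaffected.
\end{proof}

\subsection{Defense-Optimal Graphs}

\begin{theorem}\label{thm:conj}
Given $G$ and $\lambda$, it is NP-complete to decide whether $G$ is defense-optimal, even if $\lambda=n/2$.
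\end{theorem}

\begin{proof}
Since $\sum_vp_v=\lambda$, a graph is defense-optimal exactly when some strategy has $p_v=\lambda/n$ for all $v$. By Carath\'eodory's theorem, a support of size $n+1$ then suffices. Given the support, the probabilities are found by linear programming. So the problem is in NP.

If $\varphi$ is satisfiable, then $\DR(G_\varphi)=2$ by Lemma~\ref{lem:gadget}(a). Conversely, suppose that a strategy covers every vertex of $G_\varphi$ with probability $1/2$. Let $\mathcal U$ consist of the subgraphs in its support that contain $u$, and let $\mathcal U'$ consist of the others. Each family has probability $1/2$. By (b), only members of $\mathcal U'$ contain $v$ or $w$, so every member of $\mathcal U'$ contains both. By (c), only members of $\mathcal U$ meet $Y$, so every member of $\mathcal U$ contains $Y$. By (d), $\varphi$ is satisfiable.
\end{proof}

\subsection{Best Uniform Strategies}

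\begin{theorem}\label{thm:apx}
For every fixed $g\ge3$, given $G$ and $\lambda$, it is NP-hard to distinguish $\DRu(G)=\tau(G)\le2g+2$ from $\DRu(G)=\tau(G)\ge3g$. Hence, for every fixed $\varepsilon>0$, approximating $\DRu(G)$ within $3/2-\varepsilon$ is NP-hard.
\end{theorem}

\begin{proof}
Let $\lambda=10g|F|+1$. Take $g$ copies of $G_\varphi$ and a new vertex $o$. In each copy, take the vertex of $P$ at distance $\frac{\lambda-1}2$ from $u$, and join it to $o$ by a path with $|F|$ edges. Attach to $o$ a tail with $\lambda$ vertices. By Observation~\ref{obs}(c), the resulting graph $G$ has $\DRu(G)=\tau(G)$.

If $\varphi$ is satisfiable, then two subgraphs cover each copy. One more covers the tail, and one covers $o$ and the inner vertices of the joining paths. Thus $\tau(G)\le2g+2$.

Suppose that $\varphi$ is unsatisfiable, and call $Y\cup\{u,v,w\}$ the \emph{targets} of a copy. Both $u$ and $\rho$ are at distance at least $\lambda/2$ from $o$, and hence so are all targets. Therefore no $\lambda$-subgraph contains targets of two copies. Suppose that two subgraphs covered the targets of one copy. By Lemma~\ref{lem:gadget}(b), one would contain $u$ and the other both $v$ and $w$. By (c), the first would contain $Y$, contradicting (d). Thus $\tau(G)\ge3g$.
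\end{proof}

\section{Approximation Algorithm with Uniform Strategies}\label{sec:alg}

In this section we construct a cover together with an attack that certifies its quality. We begin with two lemmas on splitting connected sets. The \emph{length} of a connected set $A$ is $m(A)=|A|-1$.

To \emph{peel} a rooted tree with more than $\lambda$ vertices, take a lowest vertex $v$ with more than $\lambda$ descendants, where every vertex counts as its own descendant. The subtree of each child of $v$ has at most $\lambda$ vertices. If one of these subtrees has at least $\lambda/2$ vertices, remove it. Otherwise, remove them one by one until at least $\lambda/2$ vertices are gone; then fewer than $\lambda$ are gone. We call the removed set a \emph{piece} and say that it was \emph{cut at $v$}. A piece has at least $\lambda/2$ vertices and lies in a $\lambda$-subgraph, and what remains is a tree.

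\begin{lemma}\label{lem:peel}
A connected set $A$ with $m(A)\ge\lambda/2$ has a cover of size at most $\lfloor2m(A)/\lambda\rfloor$, which can be found in polynomial time.
\end{lemma}

\begin{proof}
Peel a spanning tree of $G[A]$ until at most $\lambda$ vertices remain, and let these form the last piece. If there is only one piece, we are done. If there are $t\ge2$ pieces, then the last two together have at least $\lambda+1$ vertices, and each of the others has at least $\lambda/2$. Hence $m(A)\ge t\lambda/2$.
\end{proof}

\begin{definition}[Width]
Let $Q$ be a connected graph with a root $r$, and let $D=V(Q)\setminus\{r\}$ be nonempty. For $v\in D$, let $C(v)$ be the set of vertices of $D\setminus\{v\}$ that lie on every $r$--$v$ path. The \emph{width} of $Q$ is $M=|D|-\max_{v\in D}|C(v)|$. A set $X\subseteq D$ is \emph{removable} if $Q-X$ is connected.
\end{definition}

\begin{lemma}\label{lem:split}
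Let $Q$ have width $M$, and let $a,a'\ge0$ be integers with $a+a'\le M$. Then disjoint removable sets of sizes $a$ and $a'$ can be found in polynomial time.
\end{lemma}

\begin{proof}
We order $D$ as $v_1,\dots,v_N$ so that, for every $k$, both of the sets
\begin{equation}\label{eq:order}
\{r,v_1,\dots,v_k\}\qquad\text{and}\qquad\{r\}\cup C(v_k)\cup\{v_k,\dots,v_N\}
\end{equation}
are connected. We use induction on $N$. If $Q-r$ is disconnected, we concatenate the orders of its components.

Otherwise $r$ lies in a single block. List the vertices of this block as $r,u_1,\dots,u_h$, so that $u_h$ is adjacent to $r$ and each $u_j$ with $j<h$ has both an earlier and a later neighbor. If the block is an edge, this is trivial. If it is $2$-connected, such a list is an $st$-numbering, which exists and can be found in linear time~\cite{LEC,ET}. Let $D_j$ be the set of vertices that $u_j$ separates from $r$. Order $D_j$ by induction, with root $u_j$, and order $D$ as $u_1,D_1,\dots,u_h,D_h$.

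Every vertex is adjacent to $r$ or to an earlier vertex, so the first set in~\eqref{eq:order} is connected. Let $v_k\in D_j\cup\{u_j\}$. The second set consists of the connected set $\{r,u_j,\dots,u_h\}$, the sets $D_{j+1},\dots,D_h$, and a part of $D_j$. That part is all of $D_j$ if $v_k=u_j$. Otherwise it forms a connected set with $u_j$ by induction. So the second set is connected too.

If $a=0$, take the empty set and the last $a'$ vertices. Otherwise, let $X=\{v_k,\dots,v_N\}$ consist of the last $a$ vertices, and let $X'=D\setminus(X\cup C(v_k))$. Both sets are removable by~\eqref{eq:order}, and $|X'|\ge M-a\ge a'$. While $X'$ is too large, drop from it a vertex that has a neighbor outside $X'$.
\end{proof}

\subsection{Clusters and Spiders}

We fix the parameters
\[
\Delta=\lceil24\sqrt\lambda\,\rceil,\qquad\Gamma=50\Delta,\qquad W=\frac\lambda2-13\Gamma,\qquad\sigma=\sqrt{2W}-\frac12 .
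\]
Until the proof of Theorem~\ref{thm:upper} we assume that $n>4\lambda$ and that $\lambda$ is large enough to have $\lambda\ge200\Gamma$. Then
\begin{equation}\label{eq:par}
3W>\lambda,\qquad W\ge9\Gamma\ge2\sigma>0,\qquad24\sigma\le\Delta,\qquad\sigma=\sqrt\lambda-O(1).
\end{equation}

Take a spanning tree of $G$. While it has more than $12\lambda$ edges, peel it with $8\lambda$ in place of $\lambda$. Each piece, together with the vertex at which it was cut, forms a \emph{cluster}. The final remainder is also a cluster. The clusters are the vertex sets of edge-disjoint subtrees, so any two of them share at most one vertex. Their lengths lie in $[4\lambda,12\lambda]$ and sum to $n-1$.

For a cluster $A$, put $t(A)=\lfloor2m(A)/\lambda\rfloor\in[8,24]$. A cover of $A$ is \emph{cheap} if its size is at most $2(m(A)-\Delta)/\lambda$. We show that a cluster either has a cheap cover or has the following shape.

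\begin{definition}[Spider]
A \emph{spider} is a cluster $A$ partitioned into a set $K$ and \emph{legs} $B_1,\dots,B_t$, where $t=t(A)$. Each leg $B_i$ contains a connected set $L_i$, and $L_i$ contains two disjoint sets, the \emph{handle} $H_i$ and the \emph{head} $D_i$. They satisfy the following for all $i\ne j$.
\begin{enumerate}[label=(S\arabic*)]
\item The sets $K\cup B_j$ and $K\cup B_j\cup(B_i\setminus D_i)$ are connected and have at most $\lambda$ vertices.
\item $|L_i|\le\lambda/2-2\Gamma$, and $A\setminus L_i$ has a cover of size $t-1$.
\item $|H_i|\ge W$ and $1\le|D_i|\le9\Gamma$.
\item In $G[A]$, every path from $D_i$ to a vertex outside $L_i$ contains all of $H_i$. Moreover, $D_i$ has only one neighbor outside itself in $G[A]$. This vertex is the \emph{gate} $r_i$, and it lies in $H_i$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:spider}
Given a cluster, one can find in polynomial time either a cheap cover of it, or a spider structure on it together with the covers in (S2).
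\end{lemma}

\begin{proof}
Let $A$ be the cluster and let $t=t(A)$. Any cover of size at most $t-1$ is cheap, so we stop whenever we find one. If $m(A)\ge t\lambda/2+\Delta$, the cover of Lemma~\ref{lem:peel} is cheap. So assume that $|A|<t\lambda/2+\Delta+1$.

\smallskip\noindent\textbf{Step 1: pieces of nearly equal size.}
Peel one piece $P_1$ from a spanning tree of $G[A]$, and let $v$ be the vertex at which it is cut. Make $v$ the root. Continue peeling until at most $\lambda$ vertices remain, and let these form the last piece. As in Lemma~\ref{lem:peel} there are at most $t$ pieces, so we may assume that there are exactly $t$, say $P_1,\dots,P_t$.

We have $|P_{t-1}|+|P_t|\ge\lambda+1$. The set $P_1\cup P_t$ is connected, so we may also assume that $|P_1|+|P_t|\ge\lambda+1$. For $j<t$, use one of these two inequalities that does not involve $P_j$. It gives
\[
|P_j|\le|A|-(\lambda+1)-(t-3)\lambda/2<\lambda/2+\Delta .
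\]
For the last piece we get $\lambda/2-\Delta<\lambda+1-|P_1|\le|P_t|\le|A|-(t-1)\lambda/2<\lambda/2+\Delta+1$.

\smallskip\noindent\textbf{Step 2: the set $K$.}
Let $K$ consist of the vertices at which pieces were cut, together with their ancestors in the tree rooted at $v$. Then $K$ and every $K\cup P_j$ are connected.

Let $u\in K\setminus\{v\}$, and consider the last cut made at a descendant of $u$. Just before it, $u$ had more than $\lambda$ remaining descendants. Just after it, $u$ had more than $\lambda/2-\Delta$, and all of these end up in the same piece as $u$. A piece has fewer than $\lambda/2+\Delta+1\le\lambda-2\Delta$ vertices. So, of any two vertices of $K\setminus\{v\}$ in one piece, one is an ancestor of the other. Their numbers of descendants in the piece are therefore distinct integers in the interval $(\lambda/2-\Delta,\lambda/2+\Delta+1)$. Hence each piece contains at most $2\Delta+1$ vertices of $K\setminus\{v\}$. With $B_j=P_j\setminus K$ we obtain
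\begin{equation}\label{eq:legs}
|K|\le\Gamma,\qquad\lambda/2-\Gamma\le|B_j|\le\lambda/2+\Gamma .
\end{equation}
In particular, the sets $K\cup B_j$ give a cover of $A$ of size $t$.

\smallskip\noindent\textbf{Step 3: every leg is nearly a path.}
Fix $i$, and contract $K$ to a root in $G[K\cup B_i]$. Suppose that this graph has width at least $6\Gamma$. Lemma~\ref{lem:split} gives disjoint removable sets $X,X'$ of size $3\Gamma$. Take two other legs $B_j,B_k$. By~\eqref{eq:legs}, the connected sets $K\cup B_j\cup(B_i\setminus X)$ and $K\cup B_k\cup(B_i\setminus X')$ have at most $\lambda$ vertices. They cover three legs, so $A$ has a cover of size $t-1$.

We may therefore assume that some $z\in B_i$ has $\ell:=|C(z)|>|B_i|-6\Gamma$. List $C(z)$ as $x_1,\dots,x_\ell$, in order along a path from $K$ to $z$. Let $R_k$ be the set of vertices that $x_k$ separates from $K$ in $G[K\cup B_i]$, not including $x_k$. Then $x_{k'}\in R_k$ exactly when $k'>k$, and $R_1\supseteq R_2\supseteq\dots\supseteq R_\ell$. Define
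\[
L_i=R_{3\Gamma+1}\cup\{x_{3\Gamma+1}\},\qquad H_i=\{x_{3\Gamma+1},\dots,x_{\ell-3\Gamma}\},\qquad r_i=x_{\ell-3\Gamma},\qquad D_i=R_{\ell-3\Gamma}.
\]
The sets $L_i$, $K\cup(B_i\setminus L_i)$ and $K\cup(B_i\setminus D_i)$ are connected. Each of $D_i$ and $B_i\setminus L_i$ contains exactly $3\Gamma$ of the vertices $x_k$, so its size lies in $[3\Gamma,9\Gamma]$. Also $|H_i|=\ell-6\Gamma\ge W$. With~\eqref{eq:legs}, this proves (S1), (S3) and the size bound in (S2). For the cover in (S2), take the sets $K\cup B_j$ with $j\ne i$, and add $B_i\setminus L_i$ to one of them.

\smallskip\noindent\textbf{Step 4: edges between legs.}
Suppose that an edge joins $L_i$ to a leg $B_j$ with $j\neq i$. Then $K\cup B_j\cup L_i$ is connected and has at most $\lambda$ vertices. Adding $B_i\setminus L_i$ to the set of a third leg gives a cover of size $t-1$. So we may assume that there is no such edge. Then, for every $x_k\in H_i$, we have $D_i\subseteq R_k\subseteq L_i$, and $x_k$ is the only neighbor of $R_k$ outside itself in $G[A]$. This proves (S4).
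\end{proof}

\subsection{The Cover}

A spider $A$ is \emph{sealed} if no edge joins any of its sets $L_i$ to $V\setminus A$. In that case (S4) holds in $G$ itself. Since $|L_i|<\lambda$, it follows that
\begin{equation}\label{eq:handle}
\text{every $\lambda$-subgraph that meets $D_i$ contains $H_i$.}
\end{equation}
Moreover, $L_i$ meets no other cluster, because a tree edge of that cluster would join $L_i$ to $V\setminus A$. So the handles and heads of all sealed spiders are pairwise disjoint.

We now give distinct indices to the legs of all sealed spiders. Let $M_i$ be the width of the connected graph $G[D_i\cup\{r_i\}]$ with root $r_i$. For two distinct legs, possibly in different spiders, define the \emph{overflow}
\[
c_{ij}=|D_i|+|D_j|+d(r_i,r_j)+1-\lambda .
\]
A path between two gates enters no head. So $c_{ij}$ is the amount by which a smallest connected set containing both heads exceeds $\lambda$.

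\begin{definition}[Shortcut]
A \emph{shortcut} is a sequence of distinct legs of sealed spiders of one of three forms:
\begin{enumerate}[label=(\roman*)]
\item $(i,j)$, where $c_{ij}\le0$;
\item $(j,i,k)$, where $0\le c_{ij}\le M_i$ and $c_{ik}\le M_i-c_{ij}$;
\item $(j,i,k,l)$, where $0\le c_{ij}\le M_i$, $0\le c_{kl}\le M_k$ and $c_{ik}\le(M_i-c_{ij})+(M_k-c_{kl})$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:short}
Given a shortcut, let $\mathcal A$ be the set of spiders that contain its legs. One can find in polynomial time a cover of their union of size at most $\sum_{A\in\mathcal A}t(A)-1$.
\end{lemma}

\begin{proof}
Let $J$ be the set of legs of the shortcut. We first cover their heads by $|J|-1$ subgraphs. If $X_i\subseteq D_i$ and $X_j\subseteq D_j$ are removable and $|X_i|+|X_j|\ge c_{ij}$, then one subgraph covers $(D_i\setminus X_i)\cup(D_j\setminus X_j)$, using a shortest path between the gates. This handles form (i).

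In forms (ii) and (iii), Lemma~\ref{lem:split} gives disjoint removable sets $X_i,X_i'\subseteq D_i$ of sizes $c_{ij}$ and $M_i-c_{ij}$. In form (ii) we cover $D_j\cup(D_i\setminus X_i)$ and $(D_i\setminus X_i')\cup D_k$. In form (iii) we also take disjoint removable sets $X_k,X_k'\subseteq D_k$ of sizes $c_{kl}$ and $M_k-c_{kl}$, and we cover
\[
D_j\cup(D_i\setminus X_i),\qquad(D_i\setminus X_i')\cup(D_k\setminus X_k'),\qquad(D_k\setminus X_k)\cup D_l .
\]

Next, use the set $K\cup B_j$ for every leg $j\notin J$ of a spider in $\mathcal A$. A spider has at least $8$ legs and $|J|\le4$. So by (S1) we can add each $B_i\setminus D_i$ with $i\in J$ to a different one of these sets, within its own spider.
\end{proof}

Algorithm~\ref{alg} covers the clusters in four rounds. A cluster is \emph{open} until a round has processed it.

\begin{algorithm}[!h]
\caption{\textsc{Uniform defense}}\label{alg}
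\begin{algorithmic}[1]
\REQUIRE A connected graph $G$ and $\lambda$, with $n>4\lambda$ and $\lambda\ge200\Gamma$.
\ENSURE A uniform defense strategy.
\STATE Form the clusters and apply Lemma~\ref{lem:spider} to each of them.
\STATE For each unsealed spider $A$, choose one of its sets $L_i$ that has a neighbor outside $A$, and call it $L(A)$. Choose a cluster containing that neighbor as the \emph{target} of $A$.
\STATE Choose at least a third of the unsealed spiders as \emph{donors}, so that no donor is the target of a donor.
\STATE \textbf{Round 1.} For each donor $A$, cover $A\setminus L(A)$ using (S2). For each target of a donor, add to it the sets $L(A)$ of its donors, and cover the result using Lemma~\ref{lem:peel}. Cover every other unsealed spider using Lemma~\ref{lem:peel}.
\STATE \textbf{Round 2.} For each open cluster for which a cheap cover was found, use that cover.
\STATE \textbf{Round 3.} While the legs of the open spiders contain a shortcut, cover the spiders involved using Lemma~\ref{lem:short}.
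\STATE \textbf{Round 4.} Cover each open spider by its sets $K\cup B_j$.
\RETURN the uniform distribution on the distinct subgraphs used.
\end{algorithmic}
\end{algorithm}

The donors can be chosen as stated. The target relation is a loopless digraph with out-degrees at most $1$, so each of its components has at most one cycle and it can be properly $3$-colored. We take the unsealed spiders of the color that has the most of them. The whole algorithm runs in polynomial time.

\begin{lemma}\label{lem:rounds}
Suppose that Rounds 1--3 use $N_1$ subgraphs and process clusters of total length $m_1$. Then $m_1\ge N_1(\lambda/2+\sigma)$.
\end{lemma}

\begin{proof}
If $N'$ subgraphs are used for clusters of total length $m'$, call $m'-N'\lambda/2$ the \emph{gain}. We claim that each round gains at least $\Delta$ per cluster that it processes.

Covering a cluster by Lemma~\ref{lem:peel} has nonnegative gain. In Round~1, a donor gains at least $\lambda/2$ and increases the length of its target by at most $\lambda/2-2\Gamma$. So the round gains at least $2\Gamma\ge4\Delta$ per donor. It processes at most three unsealed spiders and one target per donor. In Round~2 the claim is the definition of a cheap cover. In Round~3 each shortcut gains at least $\lambda/2\ge4\Delta$ and involves at most four spiders.

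So if the three rounds process $b$ clusters, then $m_1\ge N_1\lambda/2+b\Delta$. Since $m_1\le12\lambda b$, we have $N_1\le24b$. Hence $b\Delta\ge N_1\sigma$ by~\eqref{eq:par}.
\end{proof}

\subsection{The Attack}

Let $I$ be the set of legs of the spiders processed in Round~4, and let $m_2$ be the total length of these spiders. They are all sealed, and $I$ contains no shortcut. In particular, $c_{ij}\ge1$ for all distinct $i,j\in I$.

Call $j\in I\setminus\{i\}$ a \emph{partner} of $i\in I$ if $c_{ij}\le M_i/2$. A leg $i$ has at most one partner, since two would give a shortcut of form (ii). If it has one, denote it by $\pi(i)$ and put $u_i=M_i-c_{i\pi(i)}$. For $j\in I$ define
\[
f_j=\min\Big\{\sigma,\ \max_{i:\,\pi(i)=j}\frac{u_i}2\Big\},
\]
with $f_j=0$ if $j$ is not a partner of any leg. Our attack will put $f_j$ less weight on leg $j$. The next lemma shows that the graph has enough extra vertices to make up for this.

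\begin{lemma}\label{lem:tour}
$m_2\ge|I|\lambda/2+\sum_{j\in I}f_j$.
\end{lemma}

\begin{proof}
For each leg $j$ that is a partner, select one $i$ with $\pi(i)=j$ and with $u_i$ as large as possible. Let $I'$ be the set of selected legs. Then $\pi$ is injective on $I'$, and $\sum_{j\in I}f_j\le\frac12\sum_{i\in I'}u_i$.

Consider a spider $A$ of Round~4. Deleting its heads leaves a connected set of length $m(A)-\sum_i|D_i|$. Walk around a spanning tree of this set, traversing each edge twice. Order the legs of $A$ cyclically by the first visits to their gates. Summing over the $t(A)$ pairs of cyclically consecutive legs, we get
\begin{equation}\label{eq:tour}
2m(A)\ \ge\ \sum_{\{i,k\}}\big(|D_i|+|D_k|+d(r_i,r_k)\big)\ =\ t(A)\lambda+\sum_{\{i,k\}}(c_{ik}-1).
\end{equation}
All terms of the last sum are nonnegative.

Each leg $i\in I'$ of $A$ has two cyclic neighbors, so it can pick one of them, $k$, with $k\ne\pi(i)$. Since $(\pi(i),i,k)$ is not a shortcut, $c_{ik}-1\ge u_i$. If $i$ and $k$ pick each other, then $\pi(i),i,k,\pi(k)$ are distinct. Since they do not form a shortcut, $c_{ik}-1\ge u_i+u_k$. So the last sum in~\eqref{eq:tour} is at least the sum of $u_i$ over the legs of $A$ in $I'$. Adding up over the spiders proves the lemma.
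\end{proof}

\begin{lemma}\label{lem:attack}
There is a vector $y\ge0$ with $y(V)=n+\sum_{i\in I}(\sigma-f_i)$ such that $y(S)\le\lambda+\sigma$ for every $\lambda$-subgraph $S$.
\end{lemma}

\begin{proof}
For $i\in I$, choose $z_i\in D_i$ that maximizes $|C(z_i)|$ in $G[D_i\cup\{r_i\}]$. Put $Z_i=D_i\setminus C(z_i)$, so that $|Z_i|=M_i$. Start with weight $1$ on every vertex. For each $i\in I$, take all the weight off $H_i$ and spread it evenly over $Z_i$. Call the result $y^0$. Obtain $y$ from $y^0$ by adding $\sigma-f_i\ge0$ to each $z_i$. The total weight is as claimed.

Let $S$ be a $\lambda$-subgraph. If $S$ meets $D_i$, then it contains $H_i$ by~\eqref{eq:handle}. Therefore
\begin{equation}\label{eq:y0}
y^0(S)\ \le\ \lambda-\sum_{i\in I:\ S\cap D_i\ne\emptyset}\frac{|H_i|}{M_i}\,|Z_i\setminus S| .
\end{equation}
If $S$ contains at most one of the vertices $z_i$, this gives $y(S)\le\lambda+\sigma$. It cannot contain three of them, because $3W>\lambda$.

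Suppose that $S$ contains exactly two, $z_i$ and $z_j$, with $M_i\ge M_j$. Then $S$ contains an $r_i$--$r_j$ path, so it misses at least $c_{ij}$ vertices of $D_i\cup D_j$. It contains $C(z_i)$ and $C(z_j)$, so all the missed vertices lie in $Z_i\cup Z_j$. By~\eqref{eq:y0},
\[
y(S)\le\lambda+2\sigma-\Big(\frac{c_{ij}W}{M_i}+f_j\Big).
\]
It remains to show that the term in parentheses is at least $\sigma$. This is clear if $f_j=\sigma$. If $c_{ij}>M_i/2$, it follows from $W\ge2\sigma$. In the remaining case, $j=\pi(i)$ and $f_j\ge(M_i-c_{ij})/2$. Using $c_{ij}\ge1$ and $W\ge9\Gamma\ge M_i$, and then the AM--GM inequality, we get
\[
\frac{c_{ij}W}{M_i}+\frac{M_i-c_{ij}}2\ \ge\ \frac W{M_i}+\frac{M_i}2-\frac12\ \ge\ \sqrt{2W}-\frac12\ =\ \sigma .\qedhere
\]
\end{proof}

We can now state the guarantee of the algorithm.

\begin{theorem}\label{thm:upper}
Given a connected graph $G$ and $\lambda\ge2$ with $n>4\lambda$, one can compute in polynomial time a cover of $V$ of size at most
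\[
\Big(2-\frac2{\sqrt\lambda}+O\Big(\frac1\lambda\Big)\Big)\cdot\DR(G).
\]
The uniform strategy on this cover has a defense ratio satisfying the same bound.
\end{theorem}

\begin{proof}
If $\lambda<200\Gamma$, then $\lambda$ is bounded by an absolute constant. In that case the cover of Lemma~\ref{lem:peel} suffices, since its size is at most $2n/\lambda\le2\DR(G)$.

Otherwise, run Algorithm~\ref{alg}. It uses at most $N=N_1+|I|$ subgraphs. Since $n>m_1+m_2$, Lemmas~\ref{lem:rounds}, \ref{lem:tour} and~\ref{lem:attack} give
\[
y(V)\ \ge\ m_1+\Big(m_2-\sum_{i\in I}f_i\Big)+\sigma|I|\ \ge\ N\Big(\frac\lambda2+\sigma\Big).
\]
By Observation~\ref{obs}(b), $y(V)\le(\lambda+\sigma)\DR(G)$. Since $\sigma=\sqrt\lambda-O(1)$, we conclude that
\[
\frac N{\DR(G)}\le\frac{\lambda+\sigma}{\lambda/2+\sigma}=2-\frac{2\sigma}{\lambda+2\sigma}=2-\frac2{\sqrt\lambda}+O\Big(\frac1\lambda\Big).\qedhere
\]
\end{proof}

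\section{Bounds on the Price of Uniformity}

We now construct trees that match Theorem~\ref{thm:upper}. They consist of many brooms, each of which is one vertex too large to be scanned at once. A mixed strategy omits a random bristle and repairs the omission with a subgraph of small probability. A uniform strategy must give that second subgraph as much probability as the first. More bristles make the repair cheaper, but the brooms must then be kept further apart. The two effects balance at about $\sqrt\lambda$ bristles.

\begin{theorem}\label{thm:lower}
For all $\lambda\ge16$ and $n>4\lambda$ there is a tree $T$ with $n$ vertices such that, for every $\beta\ge1$, every $\beta$-balanced strategy $q$ satisfies
\[
\DR(T,q)\ \ge\ \Big(1+\frac1\beta\Big)\Big(1-\frac1{\sqrt\lambda}-O\Big(\frac1\lambda+\frac\lambda n\Big)\Big)\cdot\DR(T).
\]
\end{theorem}

\begin{proof}
Let $M$ be the integer with $\sqrt\lambda-2<M\le\sqrt\lambda$ and $M\equiv\lambda+1\pmod2$. Then $M\ge3$. Put
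\[
h=\frac{\lambda+1-M}2,\qquad s=\Big\lfloor\frac M2\Big\rfloor,\qquad g=\Big\lfloor\frac{n-1-\lambda}{\lambda+s}\Big\rfloor .
\]
Note that $g\ge1$ and $1/g=O(\lambda/n)$.

A \emph{broom} is a path $v_1,\dots,v_{2h}$ with $M$ further leaves, the \emph{bristles}, attached to $v_{2h}$. It has $\lambda+1$ vertices, and all of its $M+1$ leaves are at distance $h$ from $v_{h+1}$. Take $g$ brooms and a vertex $o$. Join $o$ to the vertex $v_{h+1}$ of each broom by a path with $s$ edges, called its \emph{stem}. This uses $1+g(\lambda+s)$ vertices. At least $\lambda$ and fewer than $2\lambda+s$ vertices are left, and we attach them to $o$ as a tail. This is the tree $T$.

\smallskip\noindent\textbf{A good mixed strategy.}
We build a fractional cover. For each broom and each of its bristles, give weight $1/M$ to the broom minus that bristle. This has total weight $g$. It covers every bristle with weight $1-1/M$, and every other vertex of a broom with weight $1$.

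For each $i$, let $S_i$ consist of the bristles and the vertices $v_{h+1},\dots,v_{2h}$ of broom $i$, the vertex $o$, and the inner vertices of the stems $i,i+1,\dots,i+M-1$, with indices modulo $g$. This set is connected, and
\[
|S_i|\le M+h+1+M(s-1)\le\frac{\lambda+3-M+M^2}2\le\lambda .
\]
Give each $S_i$ weight $1/M$. This completes the coverage of the bristles. If $g\ge M$, every inner vertex of a stem lies in $M$ of these sets and is therefore covered. If $g<M$, then $S_1$ contains all these vertices, and we give it an extra weight of $1$. Three more subgraphs of weight $1$ cover $o$ and the tail. By Observation~\ref{obs}(a),
\begin{equation}\label{eq:mixed}
\DR(T)\le g\Big(1+\frac1M\Big)+4 .
\end{equation}

\smallskip\noindent\textbf{Balanced strategies.}
Let $q$ be $\beta$-balanced and let $p=\min_vp_v$. We may assume that $p>0$. The end of the tail lies in a single $\lambda$-subgraph, which must have probability at least $p$. So every subgraph in the support of $q$ has probability at least $p/\beta$.

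Let $\mathcal S_i$ be the family of subgraphs in the support that contain a leaf of broom $i$. Leaves of different brooms are at distance $2h+2s\ge\lambda$, so these families are pairwise disjoint. They are nonempty because $p>0$. Take any $S\in\mathcal S_i$. A connected set containing all the leaves of a broom contains all of its $\lambda+1$ vertices, so $S$ misses some leaf $x$ of broom $i$. The subgraphs in the support that contain $x$ belong to $\mathcal S_i\setminus\{S\}$ and have total probability at least $p$. Hence $\mathcal S_i$ has probability at least $p+p/\beta$. Summing over the brooms gives
\[
\DR(T,q)=\frac1p\ge g\Big(1+\frac1\beta\Big).
\]
Together with~\eqref{eq:mixed}, this yields
\[
\frac{\DR(T,q)}{\DR(T)}\ge\frac{1+1/\beta}{1+1/M+4/g}\ge\Big(1+\frac1\beta\Big)\Big(1-\frac1M-\frac4g\Big).
\]
The theorem follows, since $1/M=1/\sqrt\lambda+O(1/\lambda)$.
\end{proof}

\begin{corollary}\label{cor:main}
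For all $\lambda\ge2$ and $n>4\lambda$,
\[
2-\frac2{\sqrt\lambda}-O\Big(\frac1\lambda+\frac\lambda n\Big)\ \le\ \PoU(n,\lambda)\ \le\ \max_G\frac{\tau(G)}{\DR(G)}\ \le\ 2-\frac2{\sqrt\lambda}+O\Big(\frac1\lambda\Big),
\]
where the maximum is over connected graphs with $n$ vertices. In particular, for $\lambda\in\omega(1)\cap o(n^{2/3})$, both the Price of Uniformity and the integrality gap equal $2-(2+o(1))/\sqrt\lambda$.
\end{corollary}

\begin{proof}
The first inequality is Theorem~\ref{thm:lower} with $\beta=1$; for $\lambda<16$ it holds by enlarging the hidden constant. The second is Observation~\ref{obs}(a), and the third is Theorem~\ref{thm:upper}. In the stated range of $\lambda$, both error terms are $o(1/\sqrt\lambda)$.
\end{proof}

\end{document}
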